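\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\minihead}[1]{{\vspace{.45em}\noindent\textbf{#1.} }}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Joint Layout Optimization for Many Tables \\ with Additive Worst-case Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of an analytical query depends on the layouts of all the tables it touches, while reorganization is paid for one table at a time. Rong, Liu, Sonje and Charikar gave a worst-case guarantee for one table with a uniform reorganization cost. They left multiple tables, non-uniform costs and multiple copies as open directions. For $k$ tables, general algorithms for metrical task systems give a competitive ratio that is quadratic in $k$, and exponential in $k$ if costs are non-uniform and the candidate layouts keep changing.

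In this paper, we show that a linear dependence on $k$ is achievable however the tables interact. With $n$ fixed candidates per table, the randomized competitive ratio against an oblivious adversary is $\Theta(k\log n)$ for every choice of ultrametric costs, and $\Theta(k\log^2 n)$ for the worst choice of metric costs. With two states per table, as in index tuning, the worst-case ratio is exactly $k+1$. When candidates come and go, with at most $n$ per table at a time, we obtain $O(k\log n)$ if a switch costs the build price of its target, and $O(kn^3\log n)$ for arbitrary metrics with a known range of distances. One algorithm achieves all these bounds, and its expected query cost exceeds the offline optimum only by an additive constant. Its running time is exponential in $k$.
\end{abstract}

\begin{IEEEkeywords}
data layout optimization, metrical task systems, product metrics, index tuning
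\end{IEEEkeywords}

\section{Introduction}
Analytics systems adapt to a drifting workload by rewriting their data in new layouts. A rewrite costs as much as many queries, so the system has to judge when it will pay off. Rong et al.~\cite{oreo} modeled this decision as a uniform metrical task system (MTS) whose set of states changes over time. Their framework, \textsc{OReO}, is $O(\log n)$-competitive for one table with at most $n$ candidate layouts at a time.

However, a database has many tables, and their layouts interact. A join may be cheap only if both inputs are partitioned alike, and the layout of one table can determine what is skipped in another~\cite{mto}. Indexes interact in the same way, as do several copies of one table. Rong et al.\ suggest running one instance of \textsc{OReO} per table, but their guarantee does not cover such interactions.

The alternative is to treat the $n^k$ joint configurations of $k$ tables as the states of one MTS. The general upper bound is then $O(k^2\log^2 n)$~\cite{BCLL,CL}. If costs are non-uniform and candidates keep changing, the available tool is layered graph traversal, whose ratio is quadratic in the number of live states~\cite{BCR22}. This gives $O(n^{2k})$. Both general bounds are tight for arbitrary metrics~\cite{BCR23}, so an improvement has to use the fact that reorganization costs add across tables.

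In this work, we show that the guarantees add as well. Each table contributes one term to the competitive ratio. The term depends only on the table's number of candidates and its type of reorganization cost. It does not depend on the relative sizes of the tables or on how queries couple them. Table~\ref{tab:results} lists the resulting bounds.

\begin{table*}[t]
\caption{Randomized competitive ratios for $k$ interacting tables with $n$ (live) states each. The lower bound in row (b) holds for every instance; the others are worst-case. The lower bounds in rows (b) and (d), and the $n^2$ term in row (e), follow from~\cite{BCR23}.}
\label{tab:results}
\centering
\begin{tabular}{lllll}
\toprule
Reorganization cost of a table & Candidates & From general algorithms & This paper & Lower bound\\
\midrule
(a) two states, any costs & fixed & $O(k^2)$ & $k+1$ & $k+1$\\
(b) ultrametric & fixed & $O(k^2\log^2 n)$ & $O(k\log n)$ & $\Omega(k\log n)$\\
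(c) metric & fixed & $O(k^2\log^2 n)$ & $O(k\log^2 n)$ & $\Omega(k\log^2 n)$\\
(d) build price of the target & changing & $O(n^{2k})$; $O(k^2\log^2 n)$ if uniform & $O(k\log n)$ & $\Omega(k\log n)$\\
(e) metric, known range of distances & changing & $O(n^{2k})$ & $O(kn^3\log n)$ & $\Omega(n^2+k\log^2 n)$\\
\bottomrule
\end{tabular}
\end{table*}

The key idea is to decide jointly but randomize separately. Each table draws a random \emph{bonus} for each of its layouts. The system always occupies the configuration that minimizes the optimal offline cost of ending there, minus its bonuses. This is follow-the-perturbed-leader~\cite{KV} applied to the work function, in the spirit of Sellke's algorithm for convex costs~\cite{Sellke}. Once the bonuses of the other tables are fixed, the remaining table faces nondecreasing scores that do not depend on its own random choices. We can therefore analyze it as if it were alone.

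This paper makes the following contributions:
\begin{itemize}
\item An algorithm whose ratio is a sum of per-table terms under arbitrary joint query costs. In particular, the optimal $O(\log N)$ bound for $N$-point ultrametrics~\cite{BCLL} extends to all $N$-point $\ell_1$-products of ultrametrics.
\item Guarantees for changing candidate sets with non-uniform costs that are linear in the number of tables. They also cover multiple copies of a table.
\item Lower bounds showing that $k+1$ and $O(k\log^2 n)$ are optimal in the worst case.
\end{itemize}

\section{Background and Motivation}
We first explain why tables cannot be tuned separately (\S~\ref{sec:motivation}), and then recall the results that we use (\S~\ref{sec:mts}).

\subsection{Motivation: Interacting Design Decisions}
\label{sec:motivation}
Suppose that the current queries cost $0$ in one joint configuration and $1$ in all others. A table sees no difference among its own layouts until every other table is already right. Independent per-table instances thus have almost nothing to guide them, whereas the offline optimum moves each table once.

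Online index tuning has the same structure. Each of $k$ indexes is present or absent, and the cost of a statement is an arbitrary function of the set present. The WFIT algorithm~\cite{WFIT} has a ratio exponential in $k$. No deterministic algorithm avoids this, since the deterministic ratio of an $N$-state MTS is $2N-1$~\cite{BLS}.

\subsection{Background: Metrical Task Systems}
\label{sec:mts}
In an MTS~\cite{BLS}, an algorithm sees a cost function on the states, may move, and then pays for the move and for the state it occupies. It is \emph{$\rho$-competitive} if its expected cost is at most $\rho\cdot\OPT+a$ on every input fixed in advance. Here $\OPT$ is the optimal offline cost and $a$ does not depend on the input sequence. An \emph{ultrametric} is a metric with $d(x,z)\le\max\{d(x,y),d(y,z)\}$; uniform costs are a special case. We use two published results.

\minihead{Tree embeddings~\cite{FRT}} For every $n$-point metric $d$, $n\ge2$, there is a random ultrametric $u\ge d$ with $\E\,u(x,y)\le O(\log n)\,d(x,y)$ for all $x,y$.

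\minihead{Lower bounds~\cite{BCR23}} The randomized ratio of MTS is $\Omega(\log N)$ on every $N$-point metric and $\Omega(\log^2N)$ on some. If each request is a set of at most $n$ allowed points, the ratio is $\Omega(n^2)$ on some finite metric.

\section{Overview}
This section gives the model (\S~\ref{sec:problem}), the results (\S~\ref{sec:results}) and their limits (\S~\ref{sec:limits}).

\subsection{Problem Formulation}
\label{sec:problem}
There are $k$ tables. Switching table $i$ from state $s$ to state $s'$ costs $d_i(s,s')\ge0$, where $d_i(s,s)=0$ and $d_i$ obeys the triangle inequality. A \emph{configuration} $x$ has one state $x(i)$ per table, and
\[
d(y,x)=\textstyle\sum_i d_i(y(i),x(i)).
\]
The system starts in a given configuration $x_0$.

At step $t=1,\dots,T$, the algorithm learns a set $S_{i,t}$ of at most $n_i$ \emph{live} states for each table, where $n_i\ge2$. The switching costs between a new state and all earlier ones are revealed when it arrives. The algorithm also learns a query cost $c_t(x)\in[0,\infty]$ for every configuration. This cost is infinite unless all states of $x$ are live, is finite for some $x$, and is otherwise arbitrary. The algorithm picks $x_t$ and pays $d(x_{t-1},x_t)+c_t(x_t)$. We put $S_{i,0}=\{x_0(i)\}$. The adversary is oblivious: it fixes all live sets and queries in advance.

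A table is \emph{fixed} if its live set is the same known set at all steps $t\ge1$, and \emph{dynamic} otherwise. The setting of~\cite{oreo} is one dynamic table with a uniform switching cost.

\subsection{Main Results}
\label{sec:results}
\begin{theorem}
\label{thm:upper}
Suppose that each table $i$ is of one of the following types, with the stated value of $\rho_i$.
\begin{itemize}
\item[(a)] Fixed, with two states: $\rho_i=1$.
\item[(b)] Fixed, with $d_i$ an ultrametric: $\rho_i=194\ln n_i$.
\item[(c)] Fixed, with $d_i$ a metric: $\rho_i=O(\log^2n_i)$.
\item[(d)] Dynamic, where every switch to a state $s$ costs its build price $\alpha_s$: $\rho_i=4\ln n_i+14$.
\item[(e)] Dynamic, with $d_i$ a metric, $n_i$ known, and all nonzero distances in a known range $[\delta_{\min},\delta_{\max}]\subset(0,\infty)$: $\rho_i=O(n_i^3\log n_i)$.
\end{itemize}
Then a randomized online algorithm achieves
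\begin{align*}
\E[\text{query cost}]&\le\OPT+a,\\
\E[\text{reorganization cost of table }i]&\le\rho_i\cdot\OPT+a
\end{align*}
for all $i$. In particular, it is $(1+\sum_i\rho_i)$-competitive. The constant $a$ depends only on the $n_i$, the costs of the fixed tables, the build prices of the initial states and the values $\delta_{\max}$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $k\ge1$ and $n\ge2$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are $k$ two-state tables with symmetric costs on which no randomized algorithm is $(k+1-\varepsilon)$-competitive.
\item[(ii)] There are $k$ fixed $n$-state metric tables on which every randomized algorithm has ratio $\Omega(k\log^2n)$.
\end{itemize}
\end{theorem}

Fixed metric tables with exactly $n_i$ states each form an MTS on $\prod_i n_i$ points, so their ratio is always $\Omega(\sum_i\log n_i)$ by~\cite{BCR23}. Type (b) is therefore optimal up to a constant on \emph{every} instance.

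A ``table'' can be any part of the design that is paid for separately. Taking one table per index shows that the worst-case randomized ratio of tuning $k$ indexes, with arbitrary build, drop and statement costs, is exactly $k+1$. To keep $k$ copies of one dataset, take $k$ tables with the same live set and let a query cost the minimum over the copies. Type (d) then gives $O(k\log n)$.

\subsection{Assumptions and Limitations}
\label{sec:limits}
The algorithm stores a number for every live configuration, so its time per query is polynomial in $\prod_i n_i$. Our results concern the cost of not knowing the future, and say nothing about efficient computation. As in~\cite{oreo}, the offline optimum is restricted to the same live candidates. Asymmetric costs are covered only in types (a) and (d). In type (e), we do not determine the best dependence on $n_i$.

\section{Joint Reorganization via Random Bonuses}
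\label{sec:alg}
We describe the algorithm, prove the lemma behind all our upper bounds, and apply it to fixed tables.

\subsection{The Algorithm}
Let $F_0(x_0)=0$ and $F_0(x)=\infty$ for $x\ne x_0$. Define
\[
W_t(x)=\min_y\,\{F_t(y)+d(y,x)\},\qquad F_t=W_{t-1}+c_t .
\]
Thus $F_t(x)$ is the least cost of serving the first $t$ queries with the last one served in $x$, and $W_t$ is the usual work function. For the analysis, fix the input and let $X$ be the finite set of configurations formed from states that ever appear.

Each table has a random bonus function $B_i$, drawn independently of the others. We require it to be \emph{admissible}:
\[
B_i\ge0,\qquad B_i(s')-B_i(s)\le d_i(s,s')\quad\text{for all }s,s'.
\]
Write $B(x)=\sum_iB_i(x(i))$. The bonus of a state is set when the state first appears and never changes.

\begin{algorithm}[h]
\footnotesize
\caption{\textbf{JointReorganize}}
\label{alg:main}
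\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Set the bonuses of new states
\For{each live configuration $x$}
\State $F_t(x)\gets c_t(x)+\min_y\{F_{t-1}(y)+d(y,x)\}$
\EndFor
\State Move to a minimizer $x_t$ of $F_t(x)-B(x)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $V_t=F_t(x_t)-B(x_t)$. We call $\Gamma=V_T-V_0$ the \emph{rise}, and charge all costs to it. For any sequence we write $\Delta V_t=V_t-V_{t-1}$.

\begin{lemma}
\label{lem:query}
The functions $W_t$ are nondecreasing in $t$. The configuration $x_t$ minimizes $W_t-B$ over $X$, with value $V_t$. Moreover, $c_t(x_t)\le\Delta V_t$ and $\Gamma\le\OPT+B(x_0)$.
\end{lemma}
\begin{proof}
The triangle inequality gives $W_{t-1}(x)\le W_{t-1}(y)+d(y,x)\le F_t(y)+d(y,x)$ for all $y$, so $W_{t-1}\le W_t$. By admissibility,
\[
F_t(y)+d(y,x)-B(x)\ge F_t(y)-B(y)\ge V_t .
\]
Hence $W_t-B\ge V_t$, with equality at $x_t$ because $W_t\le F_t$. Next,
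\[
V_t=c_t(x_t)+W_{t-1}(x_t)-B(x_t)\ge c_t(x_t)+V_{t-1}.
\]
Finally, $V_0=-B(x_0)$ and $V_T\le\min F_T=\OPT$.
\end{proof}

\subsection{Bounding the Probability of a Switch}
Our bonuses are sums of independent variables, each awarded to some set of configurations. A variable is either uniform on $[0,h]$ or has the truncated exponential law $\mathrm{TE}(h,\kappa)$, where $h,\kappa>0$:
\[
\Pr[Z>z]=(1+\kappa)e^{-\eta z}-\kappa\quad(0\le z\le h),
\]
with $\eta=\ln(1+1/\kappa)/h$. The density of this law on $[0,h]$ is $\eta\,(\Pr[Z>z]+\kappa)$. The algorithm \emph{exits} a set $U\subseteq X$ at step $t$ if $x_{t-1}\in U$ and $x_t\notin U$.

\begin{lemma}
\label{lem:exit}
Let $\emptyset\ne U\subsetneq X$ and $B=B'+Z\,\one_U$, where $Z\in[0,h]$ is independent of $B'$. There is a nondecreasing sequence $A_t$, determined by $B'$, such that $V_t\le A_t\le V_t+h$ and the following holds. Given $B'$, the probability of exiting $U$ at step $t$ is at most $\Delta A_t/h$ if $Z$ is uniform, and at most
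\[
\eta\,\E\big[\Delta V_t\,\one\{x_{t-1}\in U\}\mid B'\big]+\eta\kappa\min\{h,\Delta A_t\}
\]
if $Z\sim\mathrm{TE}(h,\kappa)$.
\end{lemma}
\begin{proof}
Condition on $B'$. Let $a_t$ and $b_t$ be the minima of $W_t-B'$ over $U$ and over $X\setminus U$. Both are nondecreasing in $t$, and $V_t=\min\{a_t-Z,b_t\}$. Put
\[
\tau_t=a_t-b_t,\qquad A_t=\min\{a_t,b_t+h\}.
\]
Then $A_t$ is nondecreasing and lies in $[V_t,V_t+h]$. Almost surely, $x_t\in U$ exactly when $Z>\tau_t$. An exit therefore means that $\tau_{t-1}<Z<\tau_t$, and we may assume $\tau_{t-1}<\tau_t$.

Let $J=[\tau_{t-1},\tau_t]\cap[0,h]$. Since $A_t=b_t+\min\{\tau_t,h\}$, we have $|J|\le\min\{h,\Delta A_t\}$. This settles the uniform case. In the other case, integrating the density over $J$ bounds the probability by
\[
\eta\int_{\tau_{t-1}}^{\tau_t}\Pr[Z>z]\,dz+\eta\kappa|J| .
\]
When $Z>\tau_{t-1}$,
\[
\Delta V_t=\min\{\Delta a_t,\,Z+b_t-a_{t-1}\}\ge\min\{\tau_t,Z\}-\tau_{t-1}.
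\]
The expectation of the right side on the event $Z>\tau_{t-1}$ equals the integral above.
\end{proof}

The other tables enter this lemma only through $B'$ and $W_t$, and neither needs any structure. This is why the per-table bounds add. If $U$ is empty or equal to $X$, there are no exits to bound.

\subsection{Tables with Two States}
\begin{lemma}
\label{lem:two}
A table of type (a) has an admissible bonus under which its expected reorganization cost is at most $\E\Gamma+2h$, where $h=d_i(0,1)+d_i(1,0)$.
\end{lemma}
\begin{proof}
Assume $h>0$. Let $B_i(0)=d_i(1,0)$ and let $B_i(1)$ be uniform on $[0,h]$. This is admissible. Apply Lemma~\ref{lem:exit} to $U=\{x:x(i)=1\}$. The expected number of exits is at most $\E[A_T-A_0]/h\le(\E\Gamma+h)/h$. The table pays at most $h$ per exit, plus $h$.
\end{proof}

\subsection{Tables with Ultrametric Costs}
\begin{lemma}
\label{lem:ultra}
A table of type (b) with $n$ states and diameter $D$ has an admissible bonus $B_i\le D$ under which its expected reorganization cost is at most $194\ln n\cdot\E\Gamma+121D$.
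\end{lemma}
\begin{proof}
Round every distance down to a power of $11$. The result is an ultrametric, described by a rooted tree whose leaves are the states. Each internal node $p$ has a label $D_p$, labels drop by a factor of at least $11$ from parent to child, and the rounded distance of two leaves is the label of their lowest common ancestor. Put $h_p=\frac{10}{11}D_p$.

For a child $v$ of $p$, let $\theta_v$ be the fraction of the leaves under $p$ that lie under $v$. Call one child with the largest $\theta_v$ \emph{heavy} and the others \emph{light}. Each light child $u$ of $p$ draws $Z_u\sim\mathrm{TE}(h_p,\theta_u^2)$, which is awarded to all leaves under $u$. The bonuses of two leaves with lowest common ancestor $p$ differ by at most $h_p(1+\frac1{11}+\cdots)=D_p$. So $B_i$ is admissible, and the same sum shows $B_i\le D$.

A \emph{switch at $p$} is a step in which the table moves between two different children of $p$. A \emph{visit to $p$} is a maximal interval of times at which the table is under $p$. Let $M_p$ and $N_p$ be the expected numbers of switches and visits. Let $\Gamma_v$ be the expected sum of $\Delta V_t$ over the steps that begin with the table under $v$.

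Fix a light child $u$ of $p$, and let $M_{p,u}$ be the expected number of switches at $p$ that leave $u$. Apply Lemma~\ref{lem:exit} to $Z_u$, with $U$ the configurations in which the table is under $u$. Let $I_t$ indicate that the minimum of $W_t-B'$ over $X\setminus U$ is attained with the table under $p$. Almost surely the minimizers agree on this, since the bonus difference of two distinct leaves has a continuous law. The indicator $I_t$ is determined by $B'$, and an exit from $U$ is a switch at $p$ only if $I_t=1$.

When $I_t=1$, the table is under $p$ at time $t$ whatever the value of $Z_u$. Over a visit $[t_1,t_2]$, the sum of $\min\{h_p,\Delta A_t\}$ is at most
\[
h_p+A_{t_2}-A_{t_1}\le2h_p+V_{t_2}-V_{t_1}.
\]
Therefore
\[
M_{p,u}\le\eta\,\Gamma_u+\eta\theta_u^2\,(\Gamma_p+2h_pN_p),
\]
where $\eta h_p=\ln(1+\theta_u^{-2})$. Since $\theta_u\le\frac12$, this logarithm is at most $3\ln(1/\theta_u)$. It is also at most $1/\theta_u$, because $\ln(1+y)\le\sqrt y$. Thus
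\[
h_pM_{p,u}\le3\ln(1/\theta_u)\,\Gamma_u+\theta_u\Gamma_p+2\theta_uh_pN_p .
\]

Within a visit, two switches out of the heavy child are separated by a switch out of a light child. So $M_p\le2\sum_uM_{p,u}+N_p$, where $u$ ranges over light children. For every child $v$ of $p$ we have $\sum_u\theta_u\le1-\theta_v\le\ln(1/\theta_v)$. Using $\Gamma_p=\sum_v\Gamma_v$, we obtain
\begin{equation}
\label{eq:node}
h_pM_p\le8\sum_{v\text{ child of }p}\ln(1/\theta_v)\,\Gamma_v+5h_pN_p .
\end{equation}

Let $M=\sum_ph_pM_p$ and sum~\eqref{eq:node} over $p$. The numbers $\ln(1/\theta_v)$ add up to $\ln n$ along every root-to-leaf path, so the first terms total $8\ln n\cdot\E\Gamma$. A visit begins at time $0$ or with a switch at a proper ancestor $p'$. The visits begun by one such switch lie on a path below $p'$, so their values $h_p$ total at most $h_{p'}/10$. Hence $\sum_ph_pN_p\le D+M/10$, and $M\le16\ln n\cdot\E\Gamma+10D$. A switch at $p$ costs less than $11D_p=12.1\,h_p$, which proves the lemma.
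\end{proof}

\section{Changing Candidate Sets}
\label{sec:dynamic}
We now treat dynamic tables and then finish the proof of Theorem~\ref{thm:upper}. In the first two subsections we fix one table $i$, and write $S_t$ and $n$ for $S_{i,t}$ and $n_i$.

\subsection{Layouts with Individual Build Prices}
A stream may introduce any number of states, so we cannot afford an additive term for each. We avoid one by using the fact that a new state starts a full build price behind the leader.

\begin{lemma}
\label{lem:build}
A table of type (d) with initial state $s_0$ has an admissible bonus under which its expected reorganization cost is at most $(4\ln n+14)\,\E\Gamma+\alpha_{s_0}$.
\end{lemma}
\begin{proof}
Treat a state that returns after an absence as a new state. This changes the cost of no schedule. The \emph{span} of a state consists of the steps $t\in[1,T]$ for which it belongs to $S_{t-1}\cup S_t$.

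Give $s_0$ the index $1$. Give a state arriving at step $t$ the least positive index not held by another state of $S_{t-1}\cup S_t$. All indices are at most $2n$, and states with equal indices have disjoint spans. A state $s$ with index $j$ receives the bonus $Z_s\sim\mathrm{TE}(h,j^{-2})$ with $h=\alpha_s/2$. This is admissible. States with $\alpha_s=0$ receive no bonus and are free to enter.

Let $s\ne s_0$ have span $[t_1,t_2]$. Use the notation of the proof of Lemma~\ref{lem:exit} for $U=\{x:x(i)=s\}$. For $x\in U$, the value $W_{t_1-1}(x)$ is attained through some $y$ with $y(i)\neq s$. Replacing $s$ by $y(i)$ in $x$ lowers this value by at least $\alpha_s$ and does not lower $B'$. Hence
\begin{equation}
\label{eq:fresh}
a_{t_1-1}\ge V_{t_1-1}+\alpha_s .
\end{equation}
As $b_t\ge V_t$, this gives $A_{t_1-1}\ge V_{t_1-1}+h$, and so $A_{t_2}-A_{t_1-1}\le V_{t_2}-V_{t_1-1}$.

All exits from $s$ occur in its span. Let $\Gamma_s$ be the expected sum of $\Delta V_t$ over steps that begin in $s$. By Lemma~\ref{lem:exit}, $\alpha_s$ times the expected number of exits is at most
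\[
2\ln(1+j^2)\Big(\Gamma_s+j^{-2}\,\E[V_{t_2}-V_{t_1-1}]\Big).
\]
For $s_0$ we only have $A_0\ge V_0$, which adds $\alpha_{s_0}\ln2$. Since $\sum_j j^{-2}\ln(1+j^2)<4$, the displayed bounds sum to at most
\[
2\big(\ln(1+4n^2)+4\big)\E\Gamma\le(4\ln n+12)\,\E\Gamma .
\]

Only the final state $s$ can have more entries than exits, and only by one when $s\neq s_0$. In that case~\eqref{eq:fresh} gives $V_T=a_T-Z_s\ge V_0+\alpha_s/2$, so the extra entry costs at most $2\Gamma$.
\end{proof}

\subsection{Layouts in an Arbitrary Metric}
For type (e), we label the live states at every distance scale and attach bonuses to the labels. The number of scales is unbounded, so both the labeling and the analysis must use the fact that only $O(n)$ scales matter at one time. A \emph{scale} is a power of two $r$ with $\delta_{\min}/32<r\le\delta_{\max}/16$. Put $\lambda=18n^2$.

\begin{lemma}
\label{lem:labels}
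A randomized online procedure gives each $s\in S_t$ a label $\chi_r(s,t)\in\{1,\dots,2n\}$ at each scale $r$, such that:
\begin{itemize}
\item[(i)] If $p\in S_{t-1}$, $q\in S_t$ and $d_i(p,q)\ge16r$, then $\chi_r(p,t-1)\ne\chi_r(q,t)$.
\item[(ii)] For every fixed trajectory $s_t\in S_t$ of total length $L$,
\[
L+\sum_{t,r}r\Pr[\chi_r(s_{t-1},t-1)\ne\chi_r(s_t,t)]\le\lambda L .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Fix $r$. We keep a list of at most $2n$ \emph{centers}, ranked $1,2,\dots$ from oldest to youngest. Each center is located at a past or present state. Initially there is one center, at the initial state. Define
\[
\phi(s)=\min_c\Big\{\max\{d_i(s,c)-r,\,0\}+\frac r{2n}\,\mathrm{rank}(c)\Big\}.
\]
Call $s\in S_t$ \emph{isolated} if no state of $S_t$ is at distance in $(r/8,8r]$ from it. Its \emph{clump} is then the set of live states within $r/8$ of it. Two clumps are equal or disjoint. When $S_t$ arrives, we perform four operations.
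\begin{enumerate}
\item \emph{Open.} For each $s\in S_t$ in turn, if $\phi(s)>r$, append a center at $s$.
\item \emph{Close.} Each $s\in S_t$ marks one center attaining $\phi(s)$. Delete the unmarked centers.
\item \emph{Drag.} For each clump, pick an isolated state $s$ in it. Move the oldest center within $3r$ of $s$ to $s$.
\item \emph{Close} again.
\end{enumerate}
Ties are broken deterministically. At most $n$ centers survive a step and at most $n$ are opened. A new center takes a label not used by any other of these $2n$ centers, and draws a radius uniformly from $[2r,3r]$. The \emph{owner} of a state is the oldest center whose radius reaches it. We let $\chi_r(s,t)$ be the label of the owner of $s$ at the end of step $t$. Note that the list of centers does not depend on the radii.

After Open, every $s\in S_t$ has $\phi(s)\le r$. As long as this holds, any center attaining $\phi(s)$ is within $2r$ of $s$. So $s$ has an owner, which is at least as old as that center.

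\emph{Claim: Close and Drag never increase $\phi(q)$ for $q\in S_t$. If they change the owner of $q$, they decrease $\phi(q)$ by at least $r/(2n)$.}

Close keeps the center marked by $q$. If it deletes the owner of $q$, which is then strictly older, the rank of the marked center drops.

Now consider a drag to $s$. Every center is within $2r$ of a live state. So every center is either \emph{near}, within $2r+r/8$ of $s$, or farther than $6r$ from $s$. For a live state outside the clump, the dragged center is farther than $5r$ both before and after the drag, and has no effect. For a state $q$ in the clump, the owner and all centers attaining $\phi(q)$ are near. After the drag, the oldest near center owns $q$ and alone attains $\phi(q)$, with zero distance term. If it was not the owner before, it is strictly older than every center that attained $\phi(q)$ before. This proves the claim.

A center moves at most $3r$ in a step. Equal labels at consecutive times mean the same owner, and hence a distance of at most $9r$. This proves (i).

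For (ii), consider a step of length $\delta$ from $p=s_{t-1}$ to $q=s_t$. Open does not change the owner of $p$. After Open, $p$ and $q$ have different owners only if the radius of an old center reaches exactly one of them. Call this a \emph{crossing}. It has probability at most $\min\{1,n\delta/r\}$. Also, $\phi(q)$ after Open exceeds the previous value $\phi(p)$ by at most $\min\{\delta,r\}$.

Along the trajectory, $\phi$ starts at its least possible value $r/(2n)$. By the claim, $r$ times the number of owner changes other than crossings is at most $2n$ times the total increase of $\phi$. So we may charge this step $3n\min\{\delta,r\}$ at scale $r$.

No charge is needed if $p$ is isolated in $S_{t-1}$ and $\delta\le r/2$. Indeed, the final Close of step $t-1$ left one center within $r/8$ of $p$, and all others farther than $5r$ from $p$. That center also owns $q$ after Open, and its distance term is zero for both states. So there is no crossing and $\phi$ does not increase.

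The state $p$ fails to be isolated at no more than $6(n-1)$ scales. The scales $r<2\delta$ have $\sum_r\min\{\delta,r\}\le3\delta$. The total charge for the step is thus at most $3n(6n-3)\delta\le(\lambda-1)\delta$.
\end{proof}

We replace the table by a \emph{surrogate}. Its live states at time $t$ are the pairs $(s,\chi)$ with $s\in S_t$ and $\chi=(\chi_r(s,t))_r$. Its metric is
\[
\tilde d_i\big((s,\chi),(s',\chi')\big)=\frac1\lambda\Big(d_i(s,s')+\sum_r r\,\one\{\chi_r\ne\chi'_r\}\Big).
\]
Queries ignore the labels. The real table follows the first component of the surrogate's state.

\begin{lemma}
\label{lem:metric}
Fix the labels and run Algorithm~\ref{alg:main} with the surrogate. It has an admissible bonus $B_i\le\delta_{\max}$ under which the real table's expected reorganization cost is $O(\lambda n\log n)\,\E\Gamma$.
\end{lemma}
\begin{proof}
For each scale $r$ and each label, draw a variable from $\mathrm{TE}(h_r,\frac1{2n})$ with $h_r=r/\lambda$. Award it to all states that have this label at scale $r$. This bonus is at most $\delta_{\max}$. It is admissible with $d_i(s,s')/\lambda$ to spare.

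Call $r$ \emph{active} at time $t$ if two states of $S_t$ are at distance in $[8r,40r]$. Only $O(n)$ scales are active at a time. To see this, order $S_t$ by farthest-first traversal, and give each state after the first a value equal to its distance from its predecessors. Suppose two states are at distance $\delta$. The first state and those of value at least $\delta/3$ cover $S_t$ within distance less than $\delta/3$. The two states are covered by distinct such points at distance less than $5\delta/3$. The later of these has a value in $[\delta/3,5\delta/3]$. So every distance in $S_t$ is within a factor $3$ of one of $n-1$ values.

Cut the steps into \emph{blocks} $(t_0,t_1]$, where $r$ is inactive at $t_0$, and $t_1$ is the next inactive time or $T$. The blocks depend only on the input, and time $0$ is inactive. Suppose that in step $t$ of such a block the real table moves from $p$ to $q$, with $16r\le d_i(p,q)<32r$. Call this an \emph{$r$-move}. We claim that
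\begin{equation}
\label{eq:history}
V_t-V_{t_0}\ge4h_r .
\end{equation}
Take a schedule attaining $F_t(x_t)$. Let $y$ be its configuration at time $t_0$, and $q'\in S_{t_0}$ the real state of the table in $y$. The schedule pays at least the distance from $y$ to $x_t$ after time $t_0$. The spare term in admissibility then gives
\[
V_t\ge F_{t_0}(y)-B(y)+\frac{d_i(q',q)}\lambda\ge V_{t_0}+\frac{d_i(q',q)}\lambda .
\]
Likewise $V_t\ge V_{t-1}\ge V_{t_0}+d_i(p',p)/\lambda$ for some $p'\in S_{t_0}$. Since $d_i(p',q')\notin[8r,40r]$, one of $d_i(p',p)$ and $d_i(q',q)$ is at least $4r$. This proves~\eqref{eq:history}.

If the block has one step, then~\eqref{eq:history} shows that the move costs at most $8\lambda\,\Delta V_t$. Each move has a unique scale, so all such moves together cost at most $8\lambda\Gamma$.

Now take a longer block and let $R=V_{t_1}-V_{t_0}$. By Lemma~\ref{lem:labels}(i), an $r$-move exits the set of configurations carrying some label at scale $r$. Apply Lemma~\ref{lem:exit} to that label's variable. By~\eqref{eq:history}, an $r$-move can occur only if $A_{t_1}-A_{t_0}\ge3h_r$. This event is determined by $B'$, and on it $A_{t_1}-A_{t_0}\le\frac32R$. Summing over the $2n$ labels, the expected number of $r$-moves in the block is at most
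\[
\eta\,\E R+2n\cdot\frac\eta{2n}\cdot\frac32\,\E R\le\frac{3\ln(1+2n)}{h_r}\,\E R .
\]
They cost $O(\lambda\log n)\,\E R$ in expectation. Each step of a longer block begins or ends at an active time, so a step lies in such blocks at only $O(n)$ scales. Summing over blocks and scales completes the proof.
\end{proof}

\subsection{Putting the Tables Together}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace each table of type (e) by its surrogate. For each table of type (c), draw an ultrametric $u_i\ge d_i$ with $\E u_i\le\gamma_id_i$ and $\gamma_i=O(\log n_i)$, and replace $d_i$ by $u_i/\gamma_i$. All these choices are independent.

An optimal schedule for the real input is also a schedule for the new one. Its query cost is unchanged, and its expected switching cost is no larger, by Lemma~\ref{lem:labels}(ii) and the choice of $\gamma_i$. So the new optimum has expectation at most $\OPT$.

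Run Algorithm~\ref{alg:main} on the new input, with bonuses drawn independently as in Lemmas~\ref{lem:two}, \ref{lem:ultra}, \ref{lem:build} and~\ref{lem:metric}. By Lemma~\ref{lem:query}, the query cost is at most $\Gamma$, and $\E\Gamma\le\OPT+\E B(x_0)$. Apply the four lemmas conditionally on the new input. They bound the expected reorganization cost of table $i$ by $\rho_i\,\E\Gamma$ plus a constant. For type (c), this uses that the real cost is at most $\gamma_i$ times the cost under $u_i/\gamma_i$.
\end{proof}

\section{Tightness of the Guarantees}
\label{sec:lower}
We prove Theorem~\ref{thm:lower} by Yao's principle. An \emph{episode} is a finitely supported distribution over query sequences. Queries may carry extra signals, including a mark on the last query. Signals can only help the online algorithm. Repeating independent episodes removes additive constants.

Infinite costs are only a convenience. A query that forbids some configurations can be replaced by $\lceil2D\rceil$ queries that charge them $1$, where $D$ is the diameter. An algorithm that stays in forbidden configurations throughout pays enough for a detour to an allowed one. So both bounds hold for query costs in $[0,1]$, as in~\cite{oreo}.

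\subsection{Two States per Table}
Each new table is much more expensive than the earlier ones, and adds one to the ratio. This recurrence is familiar from two-state unfair task systems~\cite{BKRS,Seiden}. We give a direct proof.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Call an episode \emph{$g$-hard} if, from every starting configuration, the expected offline cost is at most $1$ and every online algorithm has expected cost at least $g$. With no tables, one query of cost $1$ is $1$-hard. Given a $g$-hard episode, we add one table and build an episode whose hardness is arbitrarily close to $g+1$.

Let $Q$ bound the cost of finishing the given episode greedily from any moment and any configuration. The new table has states $0$ and $1$ at a large integer distance $w$. Put $w'=w-Q$ and $p=g/(2w')\le\frac12$.

Run a walk on $\{-w,\dots,w\}$ for $T$ steps. It starts along a uniformly random directed edge. It reverses direction at $\pm w$, and with probability $p$ elsewhere. The uniform distribution on the $4w$ directed edges is stationary, so each step ends at $\pm w$ with probability $1/(2w)$.

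Each step gives a \emph{round}. Its \emph{target} is $1$ if the walk moves up and $0$ otherwise. We play a fresh copy of the given episode, whose query costs apply only when the new table is in the target state and are zero otherwise. If the step ends at $\pm w$, we add a query that forbids the target state, and call the round a \emph{boundary round}.

\emph{Offline cost.} Choose $f(0),f(1)\in[w,2w]$ so that $f(1)-f(0)$ is the initial position of the walk. In each round add $1$ to $f$ at the target. By induction, given the walk, the new table can end in state $y$ at expected total cost at most $f(y)$. After a boundary round, $f$ at the target exceeds the other value by $w$, so the target can be reached through the other state. The expected offline cost is therefore at most $T/2+2w$.

\emph{Online cost.} Let $e$ and $e'$ indicate that the new table is in the round's target state at the start and at the end of the round. If $e=1$, we obtain an algorithm for the given episode by copying the old tables until the new table first switches, and then finishing at cost at most $Q$. So the expected cost of the round is at least the expectation of the charge $ge+w'|e-e'|$. This also holds when $e=0$.

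Use a potential equal to $w'$ if the new table is in the next round's target state, and $0$ otherwise. In a non-boundary round, the charge plus the expected change in potential is
\[
ge+w'\big(|e-e'|+p+(1-2p)e'-e\big),
\]
which is at least $g/2$ for all four values of $(e,e')$. In a boundary round, $e'=0$ and the new potential is $w'$, so this sum is at least $w'$. The expected online cost is thus at least
\[
T\Big[\Big(1-\frac1{2w}\Big)\frac g2+\frac{w'}{2w}\Big]-w'.
\]
Divide all costs by $T/2+2w$. Taking first $w$ and then $T$ large makes the hardness as close to $g+1$ as we wish.
\end{proof}

\subsection{General Metric Costs}
Bubeck, Coester and Rabani~\cite{BCR23} race two branches of a recursive graph and keep the one that falls behind. We use their idea in a product of $k$ such graphs. There, an error-correcting code supplies $2^{\Omega(k)}$ branches that are far apart. The slowest of them lags $\sqrt k$ times further behind.

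\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
If $k$ or $n$ is bounded by a constant, the claim follows from the lower bounds in \S~\ref{sec:mts}. So assume that both are large.

\minihead{The spaces} Let $G_0$ be a unit edge from a source to a sink. Form $G_{h+1}$ from two internally disjoint source-to-sink chains, called sides $0$ and $1$, each made of $21$ copies of $G_h$ in series. For $h\ge1$, $G_h$ has at most $42^h$ vertices. Every vertex lies on a shortest source-to-sink path, so the diameter is $21^h$. The copies of $G_h$ are isometric in $G_{h+1}$. Let $X_h=G_h^k$, which has diameter $D_h=k\,21^h$. Its source and sink are the configurations with all tables at the source and at the sink.

By the Gilbert--Varshamov bound, there is a code $C\subseteq\{0,1\}^k$ with $b\ge e^{k/8}$ words at pairwise Hamming distance at least $k/4$. We call its words \emph{branches}. For a branch $c$ and $1\le a\le21$, let $P(c,a)\subseteq X_{h+1}$ consist of the configurations with each table $i$ in the $a$-th copy on side $c_i$. This is a copy of $X_h$. Distinct middle copies $P(c,11)$ are at distance at least $\frac k4\cdot20\cdot21^h=5D_h$.

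Each query will be a \emph{request}: a set of allowed configurations of cost zero. A \emph{level-$h$ episode} starts at the source of $X_h$, ends by requesting the sink, and can always be served offline at cost $D_h$. Let $\beta_hD_h$ be its optimal expected online cost. We construct episodes with $\beta_h=\Omega(kh^2)$. Playing them alternately from source to sink and, by symmetry, from sink to source gives a ratio of at least $\beta_h$. Taking $h=\lfloor\log_{42}n\rfloor$, and padding each table with states that are never allowed, then proves the theorem.

At level $1$, request the $b$ sources of the middle copies. Remove them in random order until one remains, and then request the sink. The online cost is at least $5D_0\sum_{j=2}^b1/j$. Hence $\beta_1\ge\frac5{21}(\frac k8-1)\ge k/40$.

\minihead{The next level} Suppose $\beta=\beta_h\ge k/40$, and measure distances in units of $D_h$. Fix an optimal deterministic online algorithm $\mathcal A$ for the level-$h$ episode. Cut the episode into \emph{chunks}: chunk $u$ ends when the total cost of $\mathcal A$ first reaches $u$, or when the episode ends. A request costs at most $1$, so after $u$ chunks $\mathcal A$ has paid between $u-1$ and $u+1$. The number $K$ of chunks thus has mean $\mu\ge\beta-1$. Set
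\[
j=\Big\lfloor\frac k{100}\Big\rfloor,\quad s=\Big\lfloor\sqrt{\tfrac{\beta-1}{2j}}\Big\rfloor\ge1,\quad m=js^2,\quad\ell=\frac{js}4 .
\]
Then $m\le\mu/2$ and $\ell=\Omega(\sqrt{k\beta})$. The level-$(h+1)$ episode has three parts.

\emph{Opening.} For $a=1,\dots,10$, draw a level-$h$ episode. Replace each of its requests by the union of its images in all $P(c,a)$.

\emph{Race.} Each branch $c$ draws its own level-$h$ episode in $P(c,11)$. In each of at most $m$ rounds, every remaining branch flips a fresh fair coin. Those with heads play their next chunks, one branch after another. The actual request is always the union of the latest requests of the remaining branches, which initially are their sources. A branch that has finished its episode is removed at the end of the round, and the reduced union is requested. If this would remove all branches, one of them is kept as the \emph{survivor} and the race stops. Otherwise a survivor is chosen among the unfinished branches after round $m$, by a rule given below. We then request the survivor's latest set alone and play its remaining chunks.

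\emph{Closing.} For $a=12,\dots,21$, play a fresh level-$h$ episode in the survivor's $a$-th copy.

An offline schedule follows the survivor throughout, at cost $21$, which is $D_{h+1}$. Identifying the two sides of every table does not increase distances. So the opening and closing cost any online algorithm at least $20\beta$ in expectation.

\minihead{Cost of the race} Fix an online algorithm. A \emph{stay} is a maximal period that it spends in one middle copy. Let $N$ be the number of stays. A \emph{hit} is a round in which the branch that the algorithm occupies at the start flips heads. Each chunk that the survivor plays after the rounds also counts as a hit. Let $H$ be the number of hits. We show that the race costs at least $\E H-5$ in expectation.

Fix a branch, and consider the following randomized online algorithm for its episode. It simulates the rest of the construction privately. It serves a request where the fixed algorithm does if that algorithm is in this branch, and where $\mathcal A$ does otherwise. Changing between the two costs at most $2$ per stay. The result cannot beat $\mathcal A$ in expectation. So, in expectation, the fixed algorithm's movement within its stays is at least the cost of $\mathcal A$ on the requests played by the occupied branch, minus $2N$.

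A stay with $u\geq 1$ hits contains $u-1$ whole consecutive chunks, on which $\mathcal A$ pays at least $u-3$. Moving between stays costs at least $5$. The race therefore costs at least
\[
\E[H-3N-2N+5(N-1)]=\E H-5 .
\]

\minihead{Choice of the survivor} Draw all $m$ coins of every branch, whether or not they are used. For one branch, let $O$ be its number of heads. The branch is unfinished after the race exactly when $K>O$. Let $\sigma$ be the round in which it finishes, or $m$ if it does not. Put
\[
Y=\sigma/2+\max\{K-O,0\}.
\]
By Wald's identity, $\E\sigma/2=\E\min\{K,O\}$, so $\E Y=\mu$.

We will define an event $\mathcal G$, depending on one branch only, that implies $K>O$. Order the branches. Let $c^*$ be the first among the first $b-1$ for which $\mathcal G$ holds, or the last branch if there is none. Let $c^*$ survive if it is unfinished, and otherwise take any permitted survivor.

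Every round is a hit with conditional probability $\frac12$, and the race has at least $\sigma_{c^*}$ rounds. Hence $\E H\ge\E Y_{c^*}$. The branches are independent, so
\begin{equation}
\label{eq:gain}
\E Y_{c^*}-\mu=\big(1-(1-\Pr[\mathcal G])^{b-1}\big)\big(\E[Y\mid\mathcal G]-\mu\big).
\end{equation}

Suppose first that $\Pr[K>O]<\frac12$, and let $\mathcal G=\{K>O\}$. Outside $\mathcal G$ we have $Y\le m/2$. So
\[
\E[Y\one_{\mathcal G}]-\mu\Pr[\mathcal G]\ge\mu-\frac m2-\frac\mu2\ge\frac m2\ge\frac\ell2 .
\]
The first factor in~\eqref{eq:gain} is at least $\Pr[\mathcal G]$, so~\eqref{eq:gain} is at least $\ell/2$.

Otherwise let $\mathcal G=\{K>O,\ O\le m/2-\ell\}$. Since $K$ and $O$ are independent, $\E[K\mid\mathcal G]\ge\mu$, and so $\E[Y\mid\mathcal G]\ge\mu+\ell$. Conditioning on small $O$ only makes $K>O$ more likely, so $\Pr[\mathcal G]\ge\frac12\Pr[O\le m/2-\ell]$.

A sum of $s^2$ random signs has second moment $s^2$ and fourth moment at most $3s^4$. By the Paley--Zygmund inequality and symmetry, it is at most $-s/2$ with probability at least $3/32>e^{-3}$. Splitting the coins into $j$ groups of $s^2$ gives $\Pr[O\le m/2-\ell]\ge e^{-3j}$. For large $k$, this yields $\Pr[\mathcal G]\ge1/(b-1)$. So~\eqref{eq:gain} is again at least $\ell/2$.

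\minihead{The recurrence} Adding the three parts,
\[
21\beta_{h+1}\ge20\beta+\mu+\ell/2-5\ge21\beta+\ell/2-6 .
\]
For large $k$, it follows that $\beta_{h+1}\ge\beta_h+\Omega(\sqrt{k\beta_h})$. As $\beta_h\ge k/40$, the value $\sqrt{\beta_h}$ grows by $\Omega(\sqrt k)$ per level. Hence $\beta_h=\Omega(kh^2)$.
\end{proof}

\section{Related Work}
\subsubsection{Online Physical Design}
Rong et al.~\cite{oreo} introduced the dynamic state space model for layouts and raised the three extensions studied here. Ding et al.~\cite{mto} optimize layouts across joins for a given workload. Schnaitter and Polyzotis~\cite{WFIT} apply the deterministic work function algorithm to interacting indexes. Algorithm~\ref{alg:main} maintains the same kind of information and differs in how it picks a configuration.

\subsubsection{Metrical Task Systems}
The $O(\log n)$ bound for one ultrametric and the $O(\log^2n)$ bound for one metric are due to Bubeck et al.~\cite{BCLL}. Coester and Lee~\cite{CL} achieve them with a $1$-competitive service cost, and we follow them in offsetting the distortion of the embedding so as to preserve that property. Our contribution for fixed tables is that such bounds add over a product. For one dynamic table, the $O(n^2)$ bound of~\cite{BCR22} is optimal and better than our type (e). Ours is an improvement for $k\ge2$.

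The generalized $k$-server problem also lives on a product space. On uniform metrics, Bienkowski et al.~\cite{BJS} gave an $O(k^2\log k)$ bound, and Hwang~\cite{Hwang} recently obtained tight bounds. For two-point spaces of equal weight that problem overlaps with type (a), and we do not claim the order of growth in this special case as new.

Balls of random radius are a standard tool in tree embeddings~\cite{FRT}. Coester and Huang~\cite{CH} study online embeddings that may change over time, with applications to MTS. Lemma~\ref{lem:labels} is an amortized statement in a similar spirit.

\subsubsection{Perturbed Leaders}
Kalai and Vempala~\cite{KV} bound the number of changes of a perturbed leader by fixing all noise variables but one. Lemma~\ref{lem:exit} adapts that argument to bounded noise and to work functions. Blum and Burch~\cite{BB} connected expert algorithms with MTS. Sellke~\cite{Sellke} averages the minimizers of a linearly perturbed work function, and obtains ratio $d+1$ for convex costs in dimension $d$. Type (a) is the discrete counterpart: it follows a single minimizer and needs no convexity.

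\section{Discussion and Future Work}
We leave three questions open.

First, for dynamic metric tables the ratio lies between $\Omega(n^2+k\log^2n)$ and $O(kn^3\log n)$. The natural guess is $\Theta(kn^2)$.

Second, our proofs add up the guarantees of particular bonus distributions. We do not know whether the optimal ratio of every product is bounded by a constant times the sum of the optimal ratios of its factors.

Third, the algorithm enumerates joint configurations. Some restriction is needed to avoid this, since finding a cheap configuration for even one query may require exhaustive search. It would be useful to know which join structures allow the same guarantees in polynomial time.

\section{Conclusion}
We studied online reorganization of $k$ tables whose layouts interact arbitrarily through the queries. A work function perturbed by independent per-table bonuses gives a competitive ratio that is a sum of per-table terms. The worst-case bound is exact for two-state tables, and tight up to constants for fixed ultrametric and metric costs. It remains linear in $k$ when the candidate layouts change over time, under build prices or metric costs.

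\end{document}
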